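# On the optimal solutions of semi-definite programs with a random objective and prescribed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the eigenvalue-optimization problem

$$\min_y\ \frac1k\sum_{i=1}^k\lambda_i(W+y_1A_1+\dots+y_mA_m)$$

and its dual semi-definite program. Here $W$ is an $n$ by $n$ GOE matrix, and the $A_i$ are fixed, orthonormal and traceless. Put $r=m^{3/5}n^{-1/5}$. We assume that $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, that $\|\sum A_i^2\|\le n^{-\varepsilon}r$, and that $k/r\to\theta<\infty$. The $A_i$ are otherwise arbitrary.

With high probability, every optimal matrix of the semi-definite program is within $o(1)$, in trace norm, of an explicit matrix that depends on the constraints only through their number. As a consequence, the optimal $\lambda_k$ has multiplicity at least $(\Psi(\theta)-o(1))r$, where $\Psi$ is explicit and $\Psi(0)=0.932\ldots$ For $k=1$ we prove the matching upper bound whenever the optimal perturbation has polynomially small norm. This last condition is automatic if $\|\sum A_i^2\|=O(m/n)$ and $m\le n^{4/7-\varepsilon}$.

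## 1 Introduction

Let $L$ be a space of traceless symmetric $n$ by $n$ matrices, with orthonormal basis $A_1,\dots,A_m$. Let $\mathcal F=\{X: 0\preceq X\preceq I/k,\ I\circ X=1\}$. Consider the pair

$$\begin{array}{ll}\max & W\circ X\\ s.t. & X\in\mathcal F\\ & A_i\circ X=0\quad(i=1,\dots,m)\end{array}\tag{P}$$

and

$$\begin{array}{ll}\min & f(B)=\frac1k\sum_{i=1}^k\lambda_i(W+B)\\ s.t. & B\in L.\end{array}\tag{D}$$

For $k<n$ both optima are attained, and they have the same value $v$. The case $k=1$ includes every bounded, strictly feasible semi-definite program (SDP) in standard form, once a congruence has moved its analytic center to $I/n$.

At an optimum of (D) the eigenvalue $\lambda_k$ tends to be multiple. Pataki [Pat94], [Pat98] explained this by counting dimensions of faces, and pointed out that algorithms would benefit from an a priori estimate of the multiplicity. His bound holds for all constraints and depends only on $m,n,k$. It is, however, a worst-case bound. For $k=1$ and $m=o(n^2)$ it gives a multiplicity of about $m/n$, and for $m<n$ it gives nothing. In particular it does not account for the diagonal perturbations of Cullum, Donath and Wolfe [CDW75], where $m=n-1$.

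We prove a typical-case counterpart, in which the constraints remain deterministic and only $W$ is random. Let $W$ be a GOE matrix whose off-diagonal entries have variance $1/n$. Put

$$r=m^{3/5}n^{-1/5},\qquad \kappa=(m/n^2)^{2/5},\qquad t=m/n=r\kappa,\qquad S=\sum_{i=1}^mA_i^2 .$$

The matrix $S$ does not depend on the choice of the basis. **Throughout, $\varepsilon>0$ is fixed, $n\to\infty$, and we assume**

$$n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon},\qquad \|S\|\le n^{-\varepsilon}r,\qquad k/r\to\theta\in[0,\infty).\tag{1.1}$$

The average eigenvalue of $S$ is $\kappa r$, so the middle condition only forbids a heavy concentration of the constraints on a few directions. For $m$ in the stated range, it holds (after decreasing $\varepsilon$ if necessary) for the following spaces:

- the traceless diagonal matrices and the traceless Toeplitz matrices;
- the matrices supported on the edges of any regular graph;
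- every $L$ that is invariant under conjugation by an irreducible subgroup of $O(n)$.

Theorem 3.1 shows that the $m$ constraints of (P) act asymptotically as the penalty $\frac t2\|X\|_F^2$, whatever they are. This determines the optimal matrix up to $o(1)$ in trace norm, and the optimal value up to $o(\kappa)$. Theorem 4.1 deduces a bound on the multiplicity. For fixed $k$ the results read

$$v=2-(1.915\ldots+o(1))\,\kappa,\qquad \operatorname{mult}\lambda_k\ \ge\ (0.932\ldots-o(1))\,m^{3/5}n^{-1/5}.$$

Thus eigenvalues coalesce as soon as $m\ge n^{1/3+\varepsilon}$, and the multiplicity exceeds $m/n$ by a factor of order at least $(n^2/m)^{2/5}$. Theorem 4.3 gives the matching upper bound for $k=1$ under an additional hypothesis. We do not prove that upper bound in general.

For data that are entirely Gaussian, Amelunxen and Bürgisser [AB15] express the distribution of the optimal rank through curvature measures. For the unit-diagonal program, Montanari and Sen [MS16] found the leading term of the value. For the same program, Hastings [Has00] predicted a rank of order $n^{2/5}$. Aspelmeier and Moore [AM04] explained this exponent by balancing a cost of low rank against a cost of leaving the spectral edge, and our penalty is a precise form of that balance.

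Rigorous results on the rank of random unit-diagonal programs appear in [BN26] and in [ORS], the latter giving an asymptotic formula. We claim no priority for that special case. To our knowledge, no earlier result covers a general deterministic family of constraints.

Section 2 contains the probabilistic tools. Section 3 solves (P) asymptotically, and Section 4 treats multiplicities. Appendix A collects the facts we need about the spectrum of $W$, and Appendix B proves two norm estimates.

**Notation**

We write $A\circ B=\operatorname{tr}A^TB$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The orthogonal projection onto $L$ is $\Pi$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$.

The symbol $\omega$ denotes any quantity of size $O(n^{-c})$ for a fixed $c>0$. It may change from line to line, and it absorbs powers of $\log n$. An event holds *with high probability* (whp) if it fails with probability $\omega$.

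Write $W=Q\Lambda Q^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvectors $u_1,\dots,u_n$. The projector onto $\operatorname{lin}\{u_1,\dots,u_j\}$ is $P_j$. We put

$$R=\lceil\sqrt m\,\rceil,\qquad g(s)=\operatorname{diag}\Big(\frac1{\max(2-\lambda_i,\ s)}\Big).$$

Note that $r=n\kappa^{3/2}$ and $R\sim n\kappa^{5/4}$. We always condition on a spectrum with the properties listed in Appendix A. Then $\Lambda$ is fixed and $Q$ is Haar distributed.

## 2 Results in probability

The main result of this section is a matrix version of the concentration argument behind Dvoretzky's theorem. It is uniform over all singular value profiles of $a$. This matters because we have no a priori bound on the largest eigenvalues of an optimal $X$.

**Theorem 2.1** *Let $\Gamma$ be a standard Gaussian $n$ by $R$ matrix. Let $\varphi:\mathbb R^{n\times n}\to\mathbb R$ be $O(1)$-Lipschitz in the Frobenius norm, with $\varphi(YV)=\varphi(Y)$ for all orthogonal $V$. Then whp, simultaneously for all $a\in\mathbb R^{R\times n}$ with $\|a\|_F\le2$,*

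$$\big|\varphi(\Gamma a/\sqrt n)-\mathbb E\varphi(\Gamma a/\sqrt n)\big|\lesssim \sqrt{R/n}\,\log^2n=\omega\sqrt\kappa .$$

**Proof** By invariance we may assume that the columns of $a$ are $s_1o_1,\dots,s_Ro_R,0,\dots,0$, with $o_i$ orthonormal and $s_1\ge\dots\ge s_R\ge0$. Then $s_j\le2/\sqrt j$.

The vectors $\Gamma o_i$ are independent and standard Gaussian. Let $\varphi_j$ be the conditional expectation of $\varphi(\Gamma a/\sqrt n)$ given $\Gamma o_1,\dots,\Gamma o_j$. It depends on $a$ only through $(o_1,\dots,o_j,s)$.

Let $j<j'$ be consecutive terms of the sequence $0,1,2,4,8,\dots,R$. Given the first $j$ vectors, $\varphi_{j'}$ has mean $\varphi_j$, and it is $O((j'n)^{-1/2})$-Lipschitz in the next $j'-j$ vectors. The parameters $(o_1,\dots,o_{j'},s)$ have a $1/n$-net of size $\exp(Cj'R\log n)$. By Gaussian concentration, with probability at least $1-n^{-2}$,

$$|\varphi_{j'}-\varphi_j|\lesssim\sqrt{R\log n/n}$$

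on the whole net. If $\|\Gamma\|\le3\sqrt n$, passing to the net changes the left side by $O(1/n)$. It remains to sum over the $O(\log n)$ pairs $j,j'$. □

We also need three estimates of a more standard kind. For Haar distributed $Q$, Lipschitz $F$ and $p\ge2$,

$$\|F-\mathbb EF\|_{L^p}\lesssim\sqrt{p/n}\ \big\||\nabla F|\big\|_{L^p}.\tag{2.1}$$

This follows from the logarithmic Sobolev inequality on $SO(n)$; see [Mec19] and [AS94]. All our functions are unchanged when the last column of $Q$ changes sign, so we may use (2.1) on $O(n)$. By Markov's inequality, an $L^p$ bound holds pointwise, up to a factor $e$, outside an event of probability $e^{-p}$.

The other two estimates are proved in Appendix B.

**Lemma 2.2** *Let $B$ be symmetric, $g\succeq0$ and $\gamma=\operatorname{tr}g/n$. For Haar distributed $Q$ and $p\ge2$,*

$$\big\|\,\|BQg^{1/2}\|\,\big\|_{L^p}\lesssim \|B\|_F\sqrt{\|g\|/n}+\|B\|\sqrt{\gamma+p\|g\|/n},$$

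$$\big\|\,\|g^{1/2}Q^TBQg^{1/2}\|\,\big\|_{L^2}\lesssim\|B\|_F\sqrt{\gamma\|g\|/n}+\gamma\|B\|+\|g\|\,|\operatorname{tr}B|/n .$$

**Lemma 2.3** *If $\Gamma$ is a standard Gaussian $n$ by $j$ matrix and $j\lesssim r$, then $\mathbb E\|\Pi(\Gamma\Gamma^T)\|^2\lesssim n^{-\varepsilon}r^2\log^2n$.*

## 3 The optimal value and the optimal matrix

Let $v_0$ be the value and $X_0$ the solution of

$$\max\Big\{W\circ X-\frac t2\|X\|_F^2\ :\ X\in\mathcal F\Big\}.$$

Explicitly,

$$X_0=\sum_i\min\Big\{\frac{(\lambda_i-z_0)_+}{t},\ \frac1k\Big\}\,u_iu_i^T,\tag{3.1}$$

where $z_0$ is chosen so that $\operatorname{tr}X_0=1$. By Appendix A, $2-z_0$ is of order $\kappa$, $\|X_0\|\lesssim1/r$, and $\operatorname{rank}X_0$ is of order $r$. Also $|v_0-2|\lesssim\kappa$.

**Theorem 3.1** *Assume (1.1). Then whp $|v-v_0|\le\omega\kappa$, and every optimal solution $X$ of (P) satisfies $\|X-X_0\|_1\le\omega$.*

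We need three lemmas. The first bounds from below the cost of making a random factor $Y_0$ feasible. Let $\tilde Q$ be Haar distributed and let $\Gamma$ be an independent Gaussian $n$ by $R$ matrix. Put

$$G=\tilde Q\,g(2-\lambda_R)\,\tilde Q^T,\qquad \varphi(Y_0)=\inf\big\{\|G^{-1/2}(Y-Y_0)\|_F:\ Y\in\mathbb R^{n\times n},\ \Pi(YY^T)=0\big\}.$$

By Appendix A, $\|G\|\lesssim\kappa^{-5/6}$, $G^{-1}\preceq5I$ and $\operatorname{tr}G=(1+\omega)n$. Fix a large constant $C_1$. Call a symmetric $R$ by $R$ matrix $H$ *admissible* if $\|H\|\le C_1/r$ and $\operatorname{rank}H\le C_1r$.

**Lemma 3.2** *Whp, for all $a\in\mathbb R^{R\times n}$ with $\|a\|_F\le2$ and all admissible $H$,*

$$(1+\omega)\,\varphi(\Gamma a/\sqrt n)^2\ \ge\ t\,H\circ aa^T-\frac t2\|H\|_F^2\|a\|_F^2-\omega\kappa .$$

**Proof** Condition on $G$. By Theorem 2.1 it suffices to prove the inequality with $\varphi$ replaced by its mean over $\Gamma$. That mean depends only on the eigenvalues $\sigma_1\ge\dots\ge\sigma_R$ of $aa^T$.

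Replacing $H$ by its positive part does not decrease the right side. Neither does aligning its eigenvectors with those of $aa^T$. So we may take $aa^T=\operatorname{diag}\sigma$ and $H=\operatorname{diag}h$, with $0\le h_p\le C_1/r$ and $h_p=0$ for $p>C_1r$.

Let $\gamma_p$ be the columns of $\Gamma$, and put

$$Y_0=\Gamma a/\sqrt n,\qquad x_i=\sum_ph_p\gamma_p^TA_i\gamma_p,\qquad B=\frac12\sum_ix_iA_i,\qquad T=G^{1/2}BG^{1/2}.$$

If $Y=Y_0+Z$ satisfies $\Pi(YY^T)=0$, then $B\circ Y_0Y_0^T=-2BY_0\circ Z-B\circ ZZ^T$. Hence

$$(1+\|T\|)\,\varphi(Y_0)^2\ \ge\ B\circ Y_0Y_0^T-\|G^{1/2}BY_0\|_F^2 .\tag{3.2}$$

We take expectations over $\Gamma$. The $A_i$ are traceless and orthonormal, so

$$\mathbb E\,B\circ Y_0Y_0^T=t\sum_ph_p\sigma_p .$$

Gaussian integration by parts gives

$$\mathbb E\,x_ix_j\gamma_p\gamma_p^T=2\|H\|_F^2\,\delta_{ij}I+4h_p^2(A_iA_j+A_jA_i).$$

Therefore

$$\mathbb E\,B\gamma_p\gamma_p^TB=\tfrac12\|H\|_F^2S+h_p^2\Big(S^2+\sum_{i,j}A_iA_jA_iA_j\Big).$$

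By Cauchy–Schwarz,

$$G\circ\sum_{i,j} A_iA_jA_iA_j\le\sum_{i,j}\|A_iA_jG^{1/2}\|_F^2\le\|S\|\,G\circ S .$$

It follows that

$$\mathbb E\|G^{1/2}BY_0\|_F^2\le\|a\|_F^2\,\frac{G\circ S}{n}\Big(\frac12\|H\|_F^2+\frac{2C_1^2\|S\|}{r^2}\Big).$$

The random variable $G\circ S$ has mean $(1+\omega)m$. By (2.1) its variance is $O(\|G\|\,\|S\|\,m/n)=O(r^2)$. So $G\circ S=(1+\omega)m$ whp. Since $\|S\|\le\omega r$, the mean of the right side of (3.2) is then at least the right side of the lemma.

For the left side, note that $T$ is a sum of independent centered terms with coefficients $h_p$. So $\mathbb E_\Gamma\|T\|^2$ is nondecreasing in each $h_p$, and it suffices to bound it for the single largest $h$. For that $h$ we have $\mathbb E\|B\|_F^2\lesssim n\kappa$, and $\mathbb E\|B\|^2\le\omega$ by Lemma 2.3. Lemma 2.2, applied to $\tilde Q$, gives $\mathbb E\|T\|^2\lesssim\kappa^{1/6}+\omega$. Thus whp $\mathbb E_\Gamma\|T\|^2\le\omega$ for all $h$.

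Finally, Gaussian concentration gives $\|\varphi(Y_0)\|_{L^4}\le\mathbb E\varphi(Y_0)+O(n^{-1/2})$. So the mean of the left side of (3.2) is at most $(1+\omega)(\mathbb E\varphi(Y_0))^2+\omega\kappa$. □

Let $K$ be the number of eigenvalues of $W$ above $z_0-\kappa$. Then $K\lesssim r$.

**Lemma 3.3** *Whp the following holds. Let $X$ be feasible for (P), with $W\circ X\ge v_0-\kappa$. Let $E=P_KEP_K$ be symmetric, with $\|E\|\le1/r$. Then*

$$W\circ X\le v_0-\kappa\,(I-P_K)\circ X-t\,E\circ(X-X_0)+\frac t2\|E\|_F^2+\omega\kappa .$$

**Proof** We construct the eigenvectors of $W$ from $\Gamma$ and $G$. Let

$$U=(u_1,\dots,u_R)=\Gamma(\Gamma^T\Gamma)^{-1/2}.$$

Let $u_{R+1},\dots,u_n$ be eigenvectors of the compression of $G$ to $U^\perp$, with eigenvalues $\nu_{R+1}\ge\dots\ge\nu_n$. Signs and ties are resolved uniformly at random. The law of the resulting basis is rotation invariant, so it is the Haar measure. By interlacing, $\nu_i\ge1/(2-\lambda_i)$ for $i>R$.

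Write $X=YY^T$ and $Y=Ua+\sum_{i>R}u_ic_i^T$. Put

$$\xi=P_RXP_R,\qquad e=\sum_{i>R}(2-\lambda_i)|c_i|^2 .$$

Then

$$W\circ X-2=(W-2I)\circ\xi-e.\tag{3.3}$$

As $\lambda_1\le2+\omega\kappa$, we get $e\lesssim\kappa$. Hence $\operatorname{tr}\xi=1-O(\kappa^{1/6})$.

Let $Z=G\sum_{i>R}u_ic_i^T/\nu_i$. Its projection onto $U^\perp$ is $\sum_{i>R}u_ic_i^T$, and

$$\|G^{-1/2}Z\|_F^2=\sum_{i>R}|c_i|^2/\nu_i\le e,\qquad \|Z\|_F^2\le\|G\|\,e\le\omega .$$

So $Y-Z=U(a-U^TZ)$. Whp $\|\Gamma^T\Gamma/n-I\|\le\omega$, and then $Y-Z=\Gamma a'/\sqrt n$ with $\|a'-a\|_F\le\omega$. Since $X$ is feasible, $\varphi(\Gamma a'/\sqrt n)^2\le e$.

Put $H=X_0+E$. The matrix $U^THU$ is admissible if $C_1$ is large enough, so Lemma 3.2 gives

$$e\ge t\,H\circ\xi-\frac t2\|H\|_F^2-\omega\kappa .$$

Let $M=W-tX_0-z_0I$. Substituting into (3.3), we obtain

$$W\circ X\le z_0+M\circ\xi+\frac t2\|X_0\|_F^2-t\,E\circ(X-X_0)+\frac t2\|E\|_F^2+\omega\kappa .$$

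By (3.1), $X_0$ equals $I/k$ on the positive eigenspace of $M$ and vanishes on its negative eigenspace. Also $0\preceq\xi\preceq I/k$, and $M\preceq-\kappa I$ on the range of $I-P_K$. Hence

$$M\circ\xi\le M\circ X_0-\kappa(I-P_K)\circ X+\omega\kappa .$$

The lemma follows, because $v_0=z_0+M\circ X_0+\frac t2\|X_0\|_F^2$. □

We now bound $v$ from below. Fix $0<\delta\le\varepsilon/40$ and let $\eta=n^{-\delta}$. With $q=\max(\operatorname{rank}X_0,2k)$, put

$$X_1=(1-\eta^{1/4})X_0+\eta^{1/4}P_q/q,\qquad B_1=-\frac n2\,\Pi X_1,\qquad \sigma^2=\|B_1\|_F^2/n .$$

Conjugation acts irreducibly on the traceless symmetric matrices, which form a space of dimension at least $n^2/2$. Therefore

$$\mathbb E\sigma^2\le\frac t2\|X_1\|_F^2\lesssim\kappa.\tag{3.4}$$

Next, $X_1=\sum_{j\le q}c_jP_j$ with $c_j\ge0$ and $\sum c_j\lesssim1/r$. For a Gaussian $n$ by $j$ matrix $\Gamma_j$, the conditional mean of $\Gamma_j\Gamma_j^T/n$ given its range is the projector onto that range. So Jensen's inequality and Lemma 2.3 give $\mathbb E\|B_1\|\lesssim n^{-\varepsilon/2}\log n$. Thus whp

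$$\|B_1\|\le n^{-\varepsilon/3},\qquad \sigma^2\le\kappa/\eta.\tag{3.5}$$

For $B\in L$ write $B=B'+B''$, where $B'$ is the spectral part with eigenvalues in $[-\eta,\eta]$. Put

$$N(B)=\|B'\|_F^2+\eta\|B''\|_1=\sum_i\min\big(\lambda_i(B)^2,\ \eta|\lambda_i(B)|\big),\qquad N_*=\eta^{-5}n\kappa .$$

**Lemma 3.4** *Whp every optimal solution $B^*$ of (D) satisfies $N(B^*)\le N_*$. Moreover, there is a $B\in L$ with $\|B-B^*\|_F\le n^{-2}$ and*

$$v\ \ge\ W\circ X_1-(1+\omega)\sigma^2+\frac{\|B'-B_1\|_F^2}{2n}-\omega\kappa .\tag{3.6}$$

**Proof** Write $X_1=YY^T$, where $Y=Qy$ with $y$ diagonal and $\|y\|\lesssim r^{-1/2}$. Let $\hat G=Qg(\sqrt\eta)Q^T$. Then $2I-W\preceq\hat G^{-1}\preceq5I$ and $\|\hat G\|\le\eta^{-1/2}$.

Take an $n^{-2}$-net of $\{B\in L:N(B)\le N_*\}$ of size $\exp(Cm\log n)$. For $B$ in the net, let $P$ be the projector onto the range of $B''$, and let $s$ be its rank. Then $s\le N_*/\eta^2$. Put $\rho=\eta^{-3}\kappa$.

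*Step 1: concentration.* We claim that whp, for all $B$ in the net,

$$\|\hat G^{1/2}B'Y\|_F\ge(1-\omega)\|B'\|_F/\sqrt n-\omega\sqrt\kappa,\qquad \|P\hat GB'Y\|_F\le\omega\sqrt\kappa,\tag{3.7}$$

$$\|PY\|_F\ge\sqrt{s/n}-C\sqrt\kappa\log n,\qquad |B'\circ X_1-\operatorname{tr}B'/n|\le\rho.\tag{3.8}$$

Apply (2.1) with $p=m\log^2n$, so that $\sqrt{p/(nr)}=\sqrt\kappa\log n$. The failure probability $e^{-p}$ allows a union bound over the net.

As functions of $Q$, the two norms in (3.7) are $O(\sqrt{\eta/r})$-Lipschitz. So it suffices to compute their second moments. Fix $u=u_j$ with $j\le q$, and let $w=B'u$. We have $\mathbb E[\hat G\mid u]\succeq(1-\omega)I$, which gives the first bound.

For the second bound, let $w^\perp=w-(u^Tw)u$. The component of $\hat Gw$ in $\operatorname{lin}\{u,w\}$ is $\alpha_1u+\alpha_2w^\perp$, with $|\alpha_1|\le\|\hat G\||w|$ and $|\alpha_2|\le\|\hat G\|$. Given $u$, the remaining component is uniformly oriented in the orthogonal complement. Since $Pw=0$,

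$$\mathbb E|P\hat Gw|^2\lesssim\eta^{-1}\,\mathbb E\,|w|^2\big(|Pu|^2+s/n\big)\lesssim\eta^{-1}\frac{N_*}n\cdot\frac sn\le\eta^{-13}\kappa^2\le\omega\kappa .$$

In (3.8), $\|PY\|_F$ is $O(r^{-1/2})$-Lipschitz and has second moment $s/n$. The function $B'\circ X_1$ has mean $\operatorname{tr}B'/n$ and gradient $O(r^{-1/2}\|B'Y\|_F)$. The $L^p$ norm of $\|B'Y\|_F$ is $O(\sqrt{N_*/n})$, again by (2.1). This proves the claim.

*Step 2: two test matrices.* Let $Z=EY$ with $\|E\|\le\sqrt\eta$. Since $X_1\preceq(1-\eta^{1/4}/2)I/k$, the matrix $(Y+Z)(Y+Z)^T$, divided by its trace, lies in $\mathcal F$. Also $\|(2I-W)Y\|_F\lesssim\kappa$. Hence

$$\|Y+Z\|_F^2\,(f(B)-2)\ \ge\ (W-2I+B)\circ X_1+h(Z)-\omega\kappa,\tag{3.9}$$

where $\|Y+Z\|_F^2=1+\omega$ and

$$h(Z)=2BY\circ Z-(2I-W-B)\circ ZZ^T .$$

First take $Z_1=(I-P)\hat GB'Y$, and let $d=\|\hat G^{1/2}B'Y\|_F$. By (3.7),

$$h(Z_1)\ge2d^2-(d+\omega\sqrt\kappa)^2-\sqrt\eta\,d^2\ge(1-\omega)\|B'\|_F^2/n-\omega\kappa.\tag{3.10}$$

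Next take $Z_2=\frac\eta{10}\operatorname{sign}(B'')Y$. Since $|B''|\succeq\eta P$ and $2I-W\preceq5I$,

$$h(Z_2)\ge\frac\eta{10}\,|B''|\circ X_1 .\tag{3.11}$$

Finally, $B\in L$ implies $B\circ X_1=-\frac2nB\circ B_1$. By (3.5) and $\|B''\|_1\le N_*/\eta$,

$$B\circ X_1=-\frac2n\,B'\circ B_1+\omega\kappa=O(\rho).\tag{3.12}$$

*Step 3: an a priori bound.* Let $B$ be a point of the net with $f(B)\le2+\kappa$. By (3.9)–(3.12),

$$\|B'\|_F^2\lesssim n\rho,\qquad |B''|\circ X_1\lesssim\rho/\eta .$$

Then (3.8) and (3.12) give $s\lesssim n\rho/\eta^2$ and $|\operatorname{tr}B''|=|\operatorname{tr}B'|\lesssim n\rho/\eta$.

Let $P^+$ project onto the positive eigenspace of $B''$. The matrix $P^+/(2\max(k,s))$, plus a suitable multiple of $I$, lies in $\mathcal F$. Testing $W+B$ against it shows that the positive part of $B''$ has trace $O(k+s)$. Hence $\|B''\|_1\lesssim n\rho/\eta^2$, and so $N(B)\lesssim\eta N_*$.

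Now $f(0)\le2+\omega\kappa$, so $f\le2+\omega\kappa$ on the segment from $0$ to $B^*$. If $N(B^*)>N_*$, this segment contains a point with $N=N_*$. The nearest point of the net then contradicts the bound just proved. So $N(B^*)\le N_*$.

*Step 4.* Let $B$ be the point of the net nearest to $B^*$. Insert (3.10) and (3.12) into (3.9) and complete the square in $B'$. This gives (3.6). □

**Proof of Theorem 3.1** Lemma 3.3 with $E=0$ gives $v\le v_0+\omega\kappa$.

Put $\bar\sigma^2=\frac t2\|X_1\|_F^2$, so that $v_0=W\circ X_1-\bar\sigma^2+\omega\kappa$. Comparing with (3.6), we see that $\sigma^2\ge\bar\sigma^2-\omega\kappa$ whp. By (3.4),

$$\mathbb E(\sigma^2-\bar\sigma^2)_+\le\mathbb E(\bar\sigma^2-\sigma^2)_+\le\omega\kappa .$$

Therefore, whp, with $B$ as in Lemma 3.4,

$$\sigma^2=\bar\sigma^2+\omega\kappa,\qquad v=v_0+\omega\kappa,\qquad \|B'-B_1\|_F^2\le\omega n\kappa .\tag{3.13}$$

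Let $X$ be optimal for (P). Lemma 3.3 with $E=0$ now gives $(I-P_K)\circ X\le\omega$. Hence $\|X-P_KXP_K\|_1\le\omega$.

Next take $E=\frac\alpha r\operatorname{sign}(P_KXP_K-X_0)$ with $0<\alpha\le1$. The same lemma gives

$$\alpha\|P_KXP_K-X_0\|_1\lesssim\alpha^2+\omega .$$

The choice $\alpha=\sqrt\omega$ finishes the proof. □

**Remark 3.5** The threshold $r$ in the condition on $\|S\|$ is correct up to small powers of $n$. Let $k=1$ and $d=\lceil n^{\varepsilon/2}r\rceil$. Take a bipartite graph on $n$ vertices with $m$ edges and maximum degree at most $d$, one side of which has $\lceil m/d\rceil$ vertices. Let $L$ consist of the matrices supported on its edges. Then $\|S\|\le d/2$.

Every $X\in\mathcal F$ supported on the other side is feasible. So $v$ is at least the largest eigenvalue of a principal submatrix of $W$ of order $n-o(n\kappa)$. Thus $v=2-o(\kappa)$, and the value formula of Theorem 3.1 fails.

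## 4 Multiplicity of optimal eigenvalues

Define $b=b(\theta)>0$ and $\Psi(\theta)$ by

$$b^{5/2}-(b-1/\theta)_+^{5/2}=\frac{15\pi}4,\qquad \Psi(\theta)=\frac2{3\pi}\Big(b^{3/2}-(b-1/\theta)_+^{3/2}\Big),\tag{4.1}$$

where $1/0=\infty$. In particular, $\Psi(0)=\frac2{3\pi}\big(\frac{15\pi}4\big)^{3/5}=0.932\ldots$

**Theorem 4.1** *Assume (1.1), and fix $\alpha>0$. Whp, for every optimal solution $B^*$ of (D), the multiplicity of $\lambda_k(W+B^*)$ is at least $(\Psi(\theta)-\alpha)r$.*

**Proof** Let $X$ be optimal for (P). Then $X$ maximizes $(W+B^*)\circ X$ over $\mathcal F$. So $X$ equals $I/k$ on the eigenspaces of $W+B^*$ above $\lambda_k(W+B^*)$, and it vanishes on those below; see [OW93]. The multiplicity is therefore at least the number of eigenvalues of $X$ in $(0,1/k)$.

Fix a small $\beta>0$. By (3.1) and Appendix A, at least $(\Psi(\theta)-O(\beta)-o(1))r$ eigenvalues of $X_0$ lie in $[\beta/r,\ 1/k-\beta/r]$. By Theorem 3.1,

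$$\sum_i|\lambda_i(X)-\lambda_i(X_0)|\le\|X-X_0\|_1\le\omega .$$

So all but $\omega r/\beta$ of the corresponding eigenvalues of $X$ lie in $(0,1/k)$. □

**Corollary 4.2** *Let $k$ and $\alpha>0$ be fixed. Take any graph on $n$ vertices with $m$ edges, where $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, and with maximum degree at most $n^{-\varepsilon}r$. Alter the entries of $W$ on its edges so as to minimize the sum of the $k$ largest eigenvalues. Then whp the resulting $\lambda_k$ has multiplicity at least $(\Psi(0)-\alpha)m^{3/5}n^{-1/5}$.*

**Proof** Here $S$ is one half of the diagonal matrix of degrees. □

Convergence in trace norm does not exclude further, very small eigenvalues of $X$. We can exclude them when the optimal perturbation has small norm.

**Theorem 4.3** *Assume (1.1) with $k=1$, and fix $c,\alpha>0$. Whp, for every optimal solution $B^*$ of (D) with $\|B^*\|\le n^{-c}$, the multiplicity of $\lambda_1(W+B^*)$ is at most $(\Psi(0)+\alpha)r$.*

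**Proof** Take $\delta<c$ in Section 3, and put $\Delta=B^*-B_1$. The matrix $B$ of Lemma 3.4 then has $B''=0$. For $k=1$ we have $v_0=z_0+\frac t2\|X_0\|_F^2$. So (3.5) and (3.13) give

$$v=z_0+\sigma^2+\omega\kappa,\qquad \|\Delta\|+\|\Delta\|_F/\sqrt{n\kappa}\le\omega.\tag{4.2}$$

Moreover, $\sigma^2$ is of order $\kappa$.

Fix a small $\beta>0$, and let $l$ be the number of eigenvalues of $W$ above $z_0-\beta\kappa$. Then $l=(\Psi(0)+O(\beta)+o(1))r$. Suppose that the multiplicity is at least $l+\beta r$.

The top eigenspace of $W+B^*$ then meets $V=\operatorname{lin}\{u_{l+1},\dots,u_n\}$ in dimension at least $\beta r$. Let $X$ be the projector onto this intersection, divided by its trace. Thus $X\preceq I/(\beta r)$ and $(W+B^*)\circ X=v$. Put

$$e_1=\sum_{l<i\le R}(z_0-\beta\kappa-\lambda_i)\,u_i^TXu_i,\qquad e_2=\sum_{i>R}(2-\lambda_i)\,u_i^TXu_i .$$

Both are nonnegative. Since $2-\lambda_R\gtrsim\kappa^{5/6}$,

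$$W\circ X\le z_0-\beta\kappa-e_1-(1-\omega)e_2 .$$

We show below that whp, uniformly over such $X$ and $\Delta$,

$$B_1\circ X\le2(1+\omega)\sigma\sqrt{e_2}+\omega(\kappa+e_2),\qquad |\Delta\circ X|\le\omega(\kappa+e_1+e_2).\tag{4.3}$$

Adding the three bounds gives $v\le z_0-\beta\kappa+\sigma^2+\omega\kappa$, which contradicts (4.2).

*The first bound in (4.3).* The matrix $B_1$ depends only on $u_1,\dots,u_l$. Condition on these vectors. The remaining eigenvectors form a Haar basis $Q'$ of $V$. The compression $\bar B$ of $B_1$ to $V$ satisfies

$$\|\bar B\|_F^2\le n\sigma^2,\qquad \|\bar B\|\le\omega,\qquad |\operatorname{tr}\bar B|\le\omega r .$$

Let $M=Q'^T\bar BQ'$, and let $J$ be the coordinate projector for the indices $l<i\le R$. Let $g$ be diagonal, with entries $1/(2-\lambda_i)$ for $i>R$ and $0$ otherwise. By Lemma 2.2, whp

$$\|JMJ\|\le\omega\kappa,\qquad \|g^{1/2}Mg^{1/2}\|\le\omega .$$

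For a unit vector $x=Jx$, the function $F=|g^{1/2}Mx|$ satisfies

$$\mathbb EF^2\le(1+\omega)\sigma^2,\qquad |\nabla F|\le\|g\|^{1/2}|\bar BQ'x|+\|\bar BQ'g^{1/2}\| .$$

The first inequality follows by conditioning on $Q'x$. For $p=R\log^2n$, Lemma 2.2 bounds the $L^p$ norm of the gradient by $O(1)$. By (2.1), $F\le(1+\omega)\sigma$ outside an event of probability $e^{-p}$. A $1/n$-net of vectors $x$ gives $\|g^{1/2}MJ\|\le(1+\omega)\sigma$. The three block estimates imply the claim.

*The second bound in (4.3).* Let

$$\mathcal K=\{\xi:\ 0\preceq\xi\preceq I/r,\ \ g(\kappa)^{-1}\circ\xi\le\kappa\}.$$

For a fixed $\Delta\in L$ satisfying the bound in (4.2), put

$$F_0=\sup_{\xi\in\mathcal K}|\Delta\circ Q\xi Q^T|,\qquad F_1=\sup_{\xi\in\mathcal K}\|\Delta Q\xi^{1/2}\|_F .$$

Lemma 2.2 with $g=g(\kappa)$ gives $\mathbb EF_0\le\omega\kappa$ and $\mathbb EF_1\le\omega\sqrt\kappa$. Moreover, $F_1$ is $\omega r^{-1/2}$-Lipschitz, and $|\nabla F_0|\le2r^{-1/2}F_1$.

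Apply (2.1) with $p=m\log^2n$, first to $F_1$ and then to $F_0$. This gives $\|F_0\|_{L^p}\le\omega\kappa$. A net in $L$ makes the bound $F_0\le\omega\kappa$ uniform in $\Delta$. Finally, $Q^TXQ$ is $O(1+(e_1+e_2)/\kappa)$ times an element of $\mathcal K$. □

**Corollary 4.4** *Assume (1.1) with $k=1$. Suppose that, for some fixed $c>0$,*

$$\|B\|\le n^{-c}(n\kappa)^{-1/2}\|B\|_F\qquad\text{for all }B\in L .$$

*Then the multiplicity of the optimal $\lambda_1$, divided by $m^{3/5}n^{-1/5}$, tends to $\Psi(0)$ in probability, uniformly over the optimal solutions. The supposition holds whenever $\|S\|\lesssim m/n$ and $m\le n^{4/7-\varepsilon}$.*

**Proof** Take $\delta\le c/4$. By Lemma 3.4, $\|B^*\|_F^2\le N_*\max(1,\|B^*\|/\eta)$. Hence $\|B^*\|^2\le\eta^3\max(1,\|B^*\|/\eta)$, which gives $\|B^*\|\le\eta^{3/2}$. Theorems 4.1 and 4.3 now apply.

For the last assertion, note that $B^2\preceq\|B\|_F^2S$ for $B\in L$, and that $m\kappa\le n^{-7\varepsilon/5}$. □

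**Remark 4.5** We expect equality in Theorem 4.1 under (1.1) alone, but we have not proved it. For $k=1$ the missing ingredient is control of the large eigenvalues of $B^*$. The range $k/r\to\infty$ is also not covered.

## A Appendix: the edge of the spectrum

Let $\bar\lambda_i$ be the point above which the semicircle law on $[-2,2]$ has mass $i/n$. The rigidity theorem of Erdős, Yau and Yin [EYY12] states that for every fixed $\zeta>0$, whp,

$$|\lambda_i-\bar\lambda_i|\le n^{\zeta-2/3}\min(i,n+1-i)^{-1/3}\qquad(i=1,\dots,n).$$

We take $\zeta$ small compared with $\varepsilon$, and we note that $\kappa\ge n^{-2/3+2\varepsilon/5}$. The semicircle density at $2-x$ is asymptotic to $\sqrt x/\pi$ as $x\to0$, and the integral of $1/(2-\lambda)$ against the semicircle law is $1$. This yields the following properties.

1. $\lambda_1\le2+\omega\kappa$, $\lambda_n\ge-3$, and $2-\lambda_R$ is of order $\kappa^{5/6}$.
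2. For fixed $x$, the number of eigenvalues above $2-\kappa x$ is $\big(\frac2{3\pi}x_+^{3/2}+o(1)\big)r$.
3. $\operatorname{tr}g(s)=(1+\omega)n$ for $\kappa\le s\le\omega$.

In the third property, the truncation at $s$ contributes a relative error $O(\sqrt s)$, and rigidity contributes $O(n^{\zeta}/(ns))$.

Write $z_0=2-\kappa b_n$. The eigenvalue of $X_0$ that corresponds to $\lambda_i=2-\kappa x$ is $r^{-1}\min\{(b_n-x)_+,\ r/k\}$. By the second property, the condition $\operatorname{tr}X_0=1$ becomes in the limit

$$\frac1\pi\int_0^\infty\sqrt x\,\min\{(b-x)_+,\ 1/\theta\}\,dx=1 .$$

This is the first equation in (4.1). Its left side is strictly increasing in $b$, so $b_n\to b$. Hence $X_0$ has $(\Psi(\theta)+o(1))r$ eigenvalues in $(0,1/k)$.

For $\theta=0$, the same computation gives $r\|X_0\|_F^2\to4b/7$. Therefore

$$v_0=z_0+\frac t2\|X_0\|_F^2=2-\Big(\frac57\Big(\frac{15\pi}4\Big)^{2/5}+o(1)\Big)\kappa .$$

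## B Appendix: two norm estimates

We use three standard facts, in which $\Gamma$ and $\Gamma'$ are independent standard Gaussian matrices.

- *Decoupling.* If $\Phi$ is a symmetric bilinear map into a normed space and $\mathbb E\Phi(\Gamma,\Gamma)=0$, then $\mathbb E\|\Phi(\Gamma,\Gamma)\|^2\le4\,\mathbb E\|\Phi(\Gamma,\Gamma')\|^2$. This follows from Jensen's inequality and the identity $\Phi(\Gamma,\Gamma)-\Phi(\Gamma',\Gamma')=\Phi(\Gamma+\Gamma',\Gamma-\Gamma')$.
- *Chevet's inequality* [Ver18]. $(\mathbb E\|A\Gamma B\|^2)^{1/2}\lesssim\|A\|_F\|B\|+\|A\|\|B\|_F$.
- *The matrix Khintchine inequality* [Tro15]. A centered Gaussian matrix $M$ of size polynomial in $n$ satisfies $\mathbb E\|M\|^2\lesssim\log n\cdot\max(\|\mathbb EMM^T\|,\|\mathbb EM^TM\|)$.

**Proof of Lemma 2.2** Write a Gaussian $n$ by $n$ matrix in polar form, $\Gamma=QH$. The factors are independent, and the law of $H$ is invariant under orthogonal conjugation. Also $\mathbb E\operatorname{tr}H\gtrsim n^{3/2}$, because $\operatorname{tr}H\ge\|\Gamma\|_F^2/\|\Gamma\|$.

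Thus $\mathbb E[\Gamma\mid Q]=c_nQ$ with $c_n\gtrsim\sqrt n$. Jensen's and Chevet's inequalities bound the mean of $\|BQg^{1/2}\|$. This function is $\|B\|\|g\|^{1/2}$-Lipschitz, and we may take $g$ diagonal. So (2.1) gives the first estimate.

For the second estimate, subtract $(\operatorname{tr}B/n)I$ from $B$, which accounts for the last term. For traceless symmetric $M$, irreducibility gives $\mathbb E\,HMH=c_n'M$. Taking the trace of the map $M\mapsto \mathbb E\,HMH$ on all symmetric matrices, we find

$$c_n'\Big(\frac{n(n+1)}2-1\Big)=\mathbb E\Big[\frac{(\operatorname{tr}H)^2+\operatorname{tr}H^2}2-\frac{\operatorname{tr}H^2}n\Big]\gtrsim n^3 .$$

So $c_n'\gtrsim n$. By Jensen's inequality and decoupling, it suffices to bound $n^{-1}\|g^{1/2}\Gamma^TB\Gamma'g^{1/2}\|$ in $L^2$. Chevet's inequality, applied first to $\Gamma$ and then to $\Gamma'$, bounds this by a constant times

$$n^{-1}\Big(\|B\|_F\sqrt{\|g\|\operatorname{tr}g}+\|B\|\operatorname{tr}g\Big).\qquad\square$$

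**Proof of Lemma 2.3** By decoupling it suffices to bound $\sum_i x_iA_i$, where $x_i=\Gamma\circ A_i\Gamma'$. Given $\Gamma'$, the vector $x$ is Gaussian with covariance $MM^T$, where the $i$th row of $M$ lists the entries of $A_i\Gamma'$. This covariance is at most $\|M\|^2I$. Comparing with independent coefficients and using the Khintchine inequality, we get

$$\mathbb E\Big\|\sum_i x_iA_i\Big\|^2\lesssim\log n\cdot\|S\|\cdot\mathbb E\|M\|^2 .$$

We have $\mathbb EMM^T=jI$ and $\mathbb EM^TM=S\otimes I_j$. So $\mathbb E\|M\|^2\lesssim(j+\|S\|)\log n$. The lemma now follows from (1.1). □
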